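# The Online Locality Gap of Submodular Maximization with Matroid Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—A matroid basis that no single exchange improves, as measured by the Filmus–Ward auxiliary function, is within a factor $1-1/e$ of optimal. Online exchange algorithms guarantee something weaker, namely that no exchange is an improvement on average over time. In this paper, we determine what this weaker guarantee implies. We define the online locality gap of a matroid as the worst ratio between the value of the best fixed basis and that of a trajectory with no exchange regret. We first show that a linear program gives the gap of every matroid to within an additive $1/(e-1)$. We then prove that the largest gap at rank $k$ on $n\ge 2k$ nodes is $\Theta(k\log(n/k)/\log n)$. The leading constant is a step function: for $n=k^\alpha$ with $1/(\alpha-1)$ positive and not an integer, the gap is asymptotic to $k/(2+\lceil 1/(\alpha-1)\rceil)$. The gap is bounded for partition and graphic matroids, and its worst case for transversal matroids is $\Theta(\sqrt k)$. It remains unbounded when $o(k)$ nodes can be exchanged at once.**

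## I. Introduction

Local search is a basic method for maximizing a monotone submodular function over a matroid. It keeps the solution feasible and changes two nodes at a time, which makes it attractive for caching and sensing networks. Offline, its guarantee is the same for all matroids: a local optimum of the auxiliary function of Filmus and Ward [2] has at least $1-1/e$ of the optimal value.

Clark, Alomair, Bushnell, and Poovendran [1] carried this method over to time-varying objectives, in two steps. Experts algorithms first provide local optimality on average over time. A family of exchange bijections that stays consistent as the basis moves [1, Lemma 4] is then used to pass from local to global optimality. That family is constructed for partition matroids only, and arbitrary matroids are left as future work.

In this paper, we ask what the second step can deliver. *If no exchange is profitable on average over time, how far from optimal can a trajectory be, and which property of the matroid decides this?* We call the worst ratio the *online locality gap*. We make three contributions.

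First, we characterize the gap of every matroid, up to an additive $1/(e-1)$, by a fractional version of the consistent bijections of [1]. We evaluate it for the classes considered in [1]. For partition matroids of capacity one we recover the factor $1-1/e$. For capacity four or more, local optimality does not imply that factor.

Second, as our main result, we find the largest gap among matroids of rank $k$ on $n$ nodes. It is $\Theta(k\log(n/k)/\log n)$ for all $n\ge 2k$, and its leading constant changes in steps:

| Number of nodes | Asymptotic worst-case gap |
|---|---|
| $n\ge 2^k$ | $k/2$ |
| $k^{2+\epsilon}\le n\le 2^{o(k)}$ | $k/3$ |
| $n=k^\alpha$, $\ 3/2<\alpha<2$ | $k/4$ |
| $n=k^\alpha$, $\ \frac{q-1}{q-2}<\alpha<\frac{q-2}{q-3}$ | $k/q$ |

The cause of a large gap is local decodability: each node of a good basis is spanned by many small disjoint sets. We locate the steps by determining, up to logarithmic factors, how many nodes a matroid needs to have this property with sets of size $q$.

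Third, we show that allowing exchanges of up to $\ell$ nodes leaves a worst-case gap of at least $(k-\ell)/(2\ell)$.

Like bounds on the price of anarchy, these results concern all trajectories that satisfy a local condition. A particular algorithm may do better for other reasons.

Section II reviews earlier work, and Section III sets up the model. Section IV gives the characterization, which Section V applies to common matroids. Section VI proves the main result, Section VII treats larger exchanges, and Section VIII concludes.

## II. Related Work

Offline, local search on the objective itself gives a factor $1/2$ [3], and the auxiliary function of [2] improves this to $1-1/e$. Online, $1-1/e$ is attainable on every matroid with full information [4] and, by recent work of Wan and Zhang [5], with bandit feedback. The algorithm of [5] learns exchange policies that depend on the entire current basis. Its authors motivate this by observing that a learner over individual exchanges has no fixed comparator in the usual analysis. We show that no other analysis of exchange regret removes this obstacle, and we determine its cost. We know of no earlier bounds on the gap for general matroids.

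Our regret is an instance of the local colored regret of Bowling and Zinkevich [6], who give an algorithm that makes it sublinear. Local search for stochastic bandits is studied in [7]. In games, bounds proved with deviations that ignore the current state extend to no-regret play [8], and Nadav and Roughgarden [9] obtained a converse by duality. Theorem 1 combines their duality idea with the calculation in [2].

Section VI draws on the theory of locally decodable codes. Lemma 4 adapts the sampling argument of Katz and Trevisan [10]. Lemmas 5 and 6 are inspired by the isoperimetric bound for two-query linear codes [11] and by reductions to two queries such as [12], but they use only the matroid axioms. For three-query linear codes, a quadratic bound is due to Woodruff [13]. Dvir, Gopi, Gu, and Wigderson [14] found the exponent $(q-1)/(q-2)$ for locally correctable spanoids, using random matchings. Spanoids need not satisfy the exchange axiom. To obtain matroids, we combine random matchings with the truncation idea of Balcan and Harvey [15].

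## III. Background and System Model

This section fixes notation, defines the gap, and compares our local optimality condition with that of [1].

### A. Matroids and the Auxiliary Function

Let $\mathcal M$ be a matroid of rank $k\ge1$ on a set $V$ of $n$ nodes. We use the terminology of [16]. The exchange $(u,v)$ is *feasible* at a basis $S$ if $u\in S$, $v\notin S$, and $S-u+v$ is a basis. Let $A(S,v)$ be the set of nodes $u$ for which $(u,v)$ is feasible at $S$.

A *recovery set* of $v$ is a set $A\not\ni v$ such that $A+v$ is a circuit. If $v\notin S$, then $A(S,v)$ is a recovery set of $v$. Conversely, each recovery set $A$ of $v$ equals $A(S,v)$ for every basis $S\supseteq A$.

Objectives $f:2^V\to[0,1]$ are monotone and submodular, with $f(\emptyset)=0$. Let $S^{(p)}$ contain each node of $S$ independently with probability $p$. The auxiliary function of [2], as used in [1, Eq. (2)], is

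$$g(S)=\int_0^1\nu(p)\,\frac{\mathbf E f(S^{(p)})}{p}\,dp,\qquad \nu(p)=\frac{e^p}{e-1}.$$

It is monotone, and $g=f$ when $f$ is additive. A *request* for node $x$ is the additive objective $f(X)=\mathbf 1\{x\in X\}$.

### B. System Model

A *trajectory* assigns an objective $f_t$ and a basis $S_t$ to each $t\in[0,T]$, and is constant on each of finitely many intervals, called *pieces*. The *regret* of the exchange $(u,v)$ is

$$R(u,v)=\int_0^T\mathbf 1\{u\in A(S_t,v)\}\,\big[g_t(S_t-u+v)-g_t(S_t)\big]\,dt .$$

*Definition 1:* A trajectory is *locally optimal* if $R(u,v)\le0$ for all $u,v$. The *online locality gap* $\Gamma(\mathcal M)$ is the least $c$ such that

$$\int_0^T f_t(B)\,dt\le c\int_0^T f_t(S_t)\,dt$$

for every basis $B$ and every locally optimal trajectory.

Pieces with $f_t\equiv0$ affect neither regrets nor values. By inserting them, we can make any trajectory move by single exchanges. By repeating the trajectory, we can make $T$ arbitrarily large.

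### C. Regret with Slots

In [1], the nodes of $S_t$ occupy $k$ slots, and an entering node takes the slot of the node it replaces. Let $R_i(u,v)$ be the part of $R(u,v)$ accumulated while $u$ occupies slot $i$. Controlling these finer regrets does not reduce the gap.

*Lemma 1:* Every locally optimal trajectory can be replaced by one that moves by single exchanges, has the same values $\int f_t(S_t)\,dt$ and $\int f_t(B)\,dt$, and satisfies $R_i(u,v)\le 0$ for all $i,u,v$.

*Proof:* A slot never leaves its connected component of $\mathcal M$. For distinct $u,u'\in A(S,v)$, the successive exchanges $(u,v)$, $(u',u)$, $(v,u')$ are feasible, return to $S$, and transpose the slots of $u$ and $u'$. The bipartite graph of exchanges feasible at $S$ has the same components as $\mathcal M$ [16]. Hence these transpositions generate all permutations of the slots within components.

Split each piece equally among all these slot assignments, and join the parts by pieces with $f_t\equiv0$. Then $R_i(u,v)$ is either zero or $R(u,v)$ divided by the rank of the component of $u$. ■

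For a partition matroid, the new trajectory satisfies the conclusion of [1, Lemma 5] with no error term. Indeed, consider replacing the occupant of slot $i$ at all times by a fixed node $b$ of the same part. The times with $b\notin S_t$ contribute $\sum_uR_i(u,b)\le0$. The other times contribute at most zero, since $g_t$ is monotone.

## IV. Characterizing the Gap

We first define a linear program, and then show that its value determines the gap.

### A. Definition of Exchange Weights

Fix a basis $B$. We seek weights $\lambda_{ub}\ge0$, for $u\in V$ and $b\in B$, that act as an exchange bijection for all bases $S$ at once. Let $\gamma_B$ be the least $\gamma$ for which there are weights satisfying

$$\sum_{u\in A(S,b)}\lambda_{ub}\ge1\qquad\text{for all } S \text{ and } b\in B\setminus S,\tag{1}$$

$$\mathbf 1\{u\in B\}+\sum_{b\in B:\ u\in A(S,b)}\lambda_{ub}\le\gamma\qquad\text{for all } S \text{ and } u\in S.\tag{2}$$

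Put $\gamma(\mathcal M)=\max_B\gamma_B\ge1$. The program separates over direct sums, so adding loops or coloops does not change $\gamma(\mathcal M)$.

By linear programming duality, $\gamma_B$ is the maximum of

$$\sum_S\sum_{b\in B\setminus S}y_{S,b}+\sum_S\sum_{u\in S\cap B}z_{S,u}\tag{3}$$

over $y,z\ge0$ such that

$$\sum_S\sum_{u\in S}z_{S,u}=1,\qquad \sum_{S:\ u\in A(S,b)}(y_{S,b}-z_{S,u})\le0\quad(u\in V,\ b\in B).\tag{4}$$

### B. Optimality Analysis

*Theorem 1:* Every matroid satisfies

$$\gamma(\mathcal M)\le\Gamma(\mathcal M)\le\gamma(\mathcal M)+\frac1{e-1}.$$

*Proof:* For the lower bound, take an optimal dual solution. At each basis $S$, request $u\in S$ for time $z_{S,u}$, and request $b\in B\setminus S$ for time $y_{S,b}$. For $b\in B$, the regret $R(u,b)$ is the second sum in (4). An exchange $(u,v)$ with $v\notin B$ never gains. The trajectory is therefore locally optimal. It earns $1$, while $B$ earns (3), which equals $\gamma_B$.

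For the upper bound, take weights satisfying (1) and (2) with $\gamma=\gamma_B$. Fix $f$ and $S$, and define

$$h(p)=\mathbf Ef(S^{(p)}),\qquad \partial_x(p)=\mathbf E\big[f(S^{(p)}+x)-f(S^{(p)}-x)\big].$$

Each $\partial_x$ is nonnegative and nonincreasing, and $h'=\sum_{u\in S}\partial_u$. Monotonicity and submodularity give $\sum_{b\in B}\partial_b\ge f(B)-h$. For a feasible exchange $(u,b)$, submodularity also gives

$$g(S-u+b)-g(S)=\int_0^1\nu\,\mathbf E\big[f(S^{(p)}-u+b)-f(S^{(p)}+u)\big]dp\ \ge\int_0^1\nu\,(\partial_b-\partial_u)\,dp .$$

Multiply by $\lambda_{ub}$ and sum over the feasible exchanges. By (1) and (2), the result is at least

$$\int_0^1\nu\Big(\sum_{b\in B}\partial_b-\gamma h'\Big)dp\ \ge\ f(B)-\int_0^1\nu\,(h+h')\,dp-(\gamma-1)\int_0^1\nu h'\,dp .$$

Since $\nu'=\nu$, the first integral on the right equals $\frac e{e-1}f(S)$. Since $\nu$ increases and $h'$ is nonincreasing, Chebyshev's integral inequality bounds the second by $f(S)$. Integrating over any trajectory yields

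$$\int_0^Tf_t(B)\,dt\le\Big(\gamma+\frac1{e-1}\Big)\int_0^Tf_t(S_t)\,dt+\sum_{u,b}\lambda_{ub}R(u,b).\tag{5}$$

The last sum is nonpositive for a locally optimal trajectory. ■

By (5), regrets of order $o(T)$ change the guarantee by only $o(T)$. The lower bound uses only requests, so it holds for every auxiliary function that agrees with $f$ on requests, including $f$ itself.

The next lemma is our main tool for bounding $\gamma(\mathcal M)$ from below.

*Lemma 2:* Let $B$ be a basis and $\emptyset\neq U\subseteq V$. For each $b\in B$, let $\mathcal P_b$ be a family of disjoint recovery sets of $b$ contained in $U$. Suppose that for each $u\in U$ there is a basis at which all exchanges $(u,b)$ with $u\in\bigcup\mathcal P_b$ are feasible. Then $\gamma(\mathcal M)\ge\sum_b|\mathcal P_b|/|U|$.

*Proof:* By (1), each $A\in\mathcal P_b$ has $\sum_{u\in A}\lambda_{ub}\ge1$. Summing and then applying (2) gives

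$$\sum_b|\mathcal P_b|\le\sum_{u\in U}\ \sum_{b:\ u\in\bigcup\mathcal P_b}\lambda_{ub}\le\gamma_B|U|.\qquad■$$

## V. The Gap of Common Matroids

We now evaluate $\gamma(\mathcal M)$ for the classes in [1, Section IV].

### A. Uniform and Partition Matroids

*Proposition 1:* A partition matroid with capacity $d$ and parts of size at least $2d$ has $\gamma(\mathcal M)=2d/(d+1)$.

*Proof:* It suffices to treat one part. After averaging over the permutations that preserve $B$, we may take $\lambda_{ub}=\alpha$ for $u\notin B$ and $\lambda_{ub}=\beta$ for $u\in B$. The constraints become

$$j\alpha+(d-j)\beta\ge1\quad(1\le j\le d),\qquad d\alpha\le\gamma,\qquad 1+(d-1)\beta\le\gamma .$$

The case $j=1$ forces $1\le\gamma/d+\gamma-1$, that is, $\gamma\ge2d/(d+1)$. The choice $\alpha=2/(d+1)$, $\beta=1/(d+1)$ attains this value. ■

For $d=1$, Theorem 1 gives the factor $1-1/e$. For $d\ge4$, the gap is at least $8/5>e/(e-1)$. By Section III-C, Theorem 5 of [1] therefore does not follow from the local optimality in its Lemma 5 when $d\ge4$. The inequality from [2] used in that deduction requires a bijection that fixes $S_t\cap B$, and the time-consistent bijections need not do so.

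### B. Linear and Transversal Matroids

*Proposition 2:* Every matroid has $\gamma(\mathcal M)\le(k+1)/2$. The matroid of nonzero vectors of $\mathbb F_2^k$ has $\gamma(\mathcal M)\ge(k-1)/2$.

*Proof:* Set $\lambda_{ub}=1$ if $\{u,b\}$ is a circuit, and $\lambda_{ub}=1/2$ otherwise. Then (1) holds. Each node is equal or parallel to at most one node of $B$, so (2) holds with $\gamma=1+(k-1)/2$.

For the lower bound, let $B=\{e_1,\dots,e_k\}$, and let $U$ be the set of vectors with last coordinate $1$. For $i<k$, let $\mathcal P_{e_i}$ be the partition of $U$ into pairs $\{u,u+e_i\}$, and let $\mathcal P_{e_k}=\emptyset$. Apply Lemma 2 with the bases $S_u=\{u\}\cup\{u+e_i:i<k\}$. ■

*Proposition 3:* Every transversal matroid has $\gamma(\mathcal M)\le1+2\sqrt k$. If $k=s^2$ for a prime power $s$, then some transversal matroid has $\gamma(\mathcal M)\ge\sqrt k/2$.

*Proof:* Let each node $u$ be matchable to a set $N(u)$ of points, and let $\sigma$ be a matching of $B$. Set

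$$\lambda_{ub}=k^{-1/2}+\mathbf 1\{|N(u)|\le\sqrt k,\ \sigma(b)\in N(u)\}.$$

Then (2) holds with $\gamma=1+2\sqrt k$, and recovery sets of size at least $\sqrt k$ satisfy (1). For a smaller recovery set $A$ of $b$, Hall's theorem gives $|N(A+b)|\le|A|\le|N(A)|$. Hence some $u\in A$ has $\sigma(b)\in N(u)$ and $|N(u)|\le|A|$, so (1) holds again.

For the lower bound we use a design, as in the codes of [17]. The points are those of the affine plane of order $s$. For each point $i$, take two nodes $b_i,b_i'$ matchable only to $i$. For each line $L$, take a node $u_L$ with $N(u_L)=L$. Add a set $Z$ of $k-1$ nodes matchable to every point.

Let $B$ consist of the $b_i$, and let $U$ consist of the $b_i'$ and $u_L$. The $s+1$ lines through $i$ give disjoint recovery sets $\{u_L\}\cup\{b_j':j\in L-i\}$ of $b_i$. Since $Z+x$ is a basis for every $x\notin Z$, Lemma 2 gives $\gamma(\mathcal M)\ge s^2(s+1)/(2s^2+s)\ge s/2$. ■

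### C. Graphic Matroids

*Proposition 4:* Every graphic matroid has $\gamma(\mathcal M)\le2$, and the constant is best possible.

*Proof:* Root each tree of $B$, and let $x_b$ be the endpoint of $b$ farther from the root. Set $\lambda_{ub}=1$ if $u\ne b$ is incident to $x_b$, and $\lambda_{ub}=0$ otherwise. Every cycle through $b$ contains such an edge, which gives (1). The vertices $x_b$ are distinct, so an edge $u$ meets at most two of them, one being $x_u$ if $u\in B$. This gives (2).

For tightness, take the complete graph on $\{1,\dots,m\}$. Let $B$ be the path with edges $\{i,i+1\}$, and let $U$ be the set of other edges. The edge $\{i,i+1\}$ has the disjoint recovery sets $\{\{i,x\},\{i+1,x\}\}$ for $x\notin\{i-1,i,i+1,i+2\}$. An edge $u\in U$, together with the path edges whose listed sets contain it, forms a tree. These edges therefore lie in one cut. Choose a spanning tree that crosses this cut only at $u$. Lemma 2 gives $\gamma(\mathcal M)\ge2(m-4)/(m-2)$. ■

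## VI. The Worst-Case Gap for Arbitrary Matroids

Let $\Gamma^*(n,k)$ be the largest gap of a rank-$k$ matroid on $n$ nodes. We first prove two upper bounds, then construct matroids that meet them, and finally combine the results.

### A. Upper Bounds

We begin by extracting disjoint recovery sets from the dual program. Choose $B$ with $\gamma_B=\gamma(\mathcal M)$ and an optimal solution of (3)–(4). Define

$$\mu_u=\sum_{S\ni u}z_{S,u},\qquad y_b(A)=\sum_{S\not\ni b:\ A(S,b)=A}y_{S,b}.$$

By (4), $\mu$ is a probability vector, and for each $b\in B$,

$$\sum_{A\ni u}y_b(A)\le\mu_u\quad(u\in V),\qquad\text{and hence}\qquad\sum_A|A|\,y_b(A)\le1.\tag{6}$$

Let $w_b(r)=\sum_{2\le|A|\le r}y_b(A)$ and $w_b=w_b(\infty)$. Each node is parallel to at most one node of $B$, so singleton recovery sets contribute at most $1$ to (3). The variables $z$ also contribute at most $1$. Thus

$$\gamma(\mathcal M)\le2+\sum_{b\in B}w_b.\tag{7}$$

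Make $\lceil n\mu_u\rceil$ *copies* of each node $u$, for at most $2n$ copies in total. A *lift* of a set consists of one copy of each of its nodes.

*Lemma 3:* For each $b\in B$ and real $r>0$, there are at least $nw_b(r)/r$ pairwise disjoint lifts of recovery sets of $b$ with sizes in $[2,r]$.

*Proof:* Take a maximal disjoint family of such lifts, say of size $t$. Let $W$ be the set of nodes with no unused copy. Every recovery set with size in $[2,r]$ meets $W$. By (6), $nw_b(r)\le\sum_{u\in W}n\mu_u\le rt$. ■

In a *$\delta$-sample*, each copy is kept independently with probability $\delta$, and $X$ denotes the set of nodes with a kept copy. Our first bound gives the correct order of magnitude.

*Lemma 4:* If $n\ge2k$, then

$$\gamma(\mathcal M)\le2+k\,\frac{4\ln(n/k)+40}{\ln n}.$$

*Proof:* Let $x_0=4\ln(n/k)/\ln n$. Then $x_0\ge4\ln2/\ln n\ge n^{-1/4}$. Fix $x\ge x_0$ and take a $\delta$-sample with $\delta=n^{-x/4}$.

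If $w_b\ge x$, then (6) gives $w_b(2/x)\ge x/2$. Lemma 3 provides at least $nx^2/4\ge\sqrt n/4$ disjoint lifts, each of which is kept entirely with probability at least $n^{-1/2}$. So $X$ spans $b$ with probability at least $1-e^{-1/4}>1/5$.

The set $X$ spans at most $|X|$ nodes of $B$, and $\mathbf E|X|\le2n\delta$. Hence at most $10n^{1-x/4}$ nodes have $w_b\ge x$. Integrating over $x$ gives $\sum_bw_b\le kx_0+40k/\ln n$. Now apply (7). ■

To locate the steps, we must also use recovery sets from which the sample misses one node. The next lemma makes this possible. Here $H$ denotes entropy in bits.

*Lemma 5:* Let $X$ be any random subset of $V$. There is a rule by which every subset of $V$ *marks* some nodes of $B$, with the following properties.

(i) The expected number of nodes marked by $X$ is at most $H(X)+\mathbf E|X|$.

(ii) Let $A$ be a recovery set of $b\in B$, let $a,a'\in A$ be distinct, and let $Y_0\supseteq A-a-a'$. Then $Y_0+a$ or $Y_0+a'$ marks $b$.

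*Proof:* Write $B=\{b_1,\dots,b_k\}$. For $Y\subseteq V$ and $0\le i\le k$, define

$$G_i(Y)=\operatorname{span}(Y\cup\{b_1,\dots,b_i\}),\qquad P_i(Y)=\Pr[G_i(X)=G_i(Y)].$$

Say that $Y$ marks $b_i$ if $b_i\in G_{i-1}(Y)$ or $P_{i-1}(Y)\le P_i(Y)/2$.

The first alternative holds for exactly $\operatorname{rank}(Y)$ indices, because the rank of $G_i(Y)$ rises to $k$ in unit steps. Since $G_{i-1}$ determines $G_i$, the numbers $P_i(Y)$ are nondecreasing in $i$. They satisfy $P_0(Y)\ge\Pr[X=Y]$ and $P_k(Y)=1$. So the second alternative holds for at most $\log_2(1/\Pr[X=Y])$ indices. Taking expectations proves (i).

For (ii), let $b=b_i$, $Y=Y_0+a$, and $Y'=Y_0+a'$. Since $A+b_i$ is a circuit,

$$G_i(Y)=G_i(Y_0\cup A)=G_i(Y').$$

If $G_{i-1}(Y)=G_{i-1}(Y')$, then this flat contains $A$ and hence $b_i$, so both sets mark $b_i$. Otherwise, the events defining $P_{i-1}(Y)$ and $P_{i-1}(Y')$ are disjoint, and both imply $G_i(X)=G_i(Y)$. One of them has probability at most $P_i(Y)/2=P_i(Y')/2$. ■

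*Lemma 6:* For every integer $r$ with $2\le r\le1+\log_2n$,

$$\gamma(\mathcal M)\le2+\frac k{r+1}+56\,n^{\frac{r-2}{r-1}}\log_2n .$$

*Proof:* Take a $\delta$-sample with $\delta=n^{-1/(r-1)}\le1/2$, and apply Lemma 5 to $X$. Fix $b\in B$, and let $D_1,\dots,D_t$ be the lifts from Lemma 3. Each has at least two members, so $t\le n$.

Distinguish two copies in each $D_j$. Let $E_j$ be the event that the sample misses exactly one copy of $D_j$, and that this copy is distinguished. These events are independent, and

$$\Pr[E_j]=2\delta^{|D_j|-1}(1-\delta)\ge\delta^{r-1}=1/n .$$

Their union thus has probability at least $1-e^{-t/n}\ge t/(2n)$.

On this union, take the first $j$ for which $E_j$ occurs, and swap the states of its two distinguished copies. This changes none of the events $E_1,\dots,E_t$, so it is a probability-preserving involution. The node sets of two paired outcomes have the form $Y_0+a$ and $Y_0+a'$ of Lemma 5(ii), so one of them marks $b$. Therefore

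$$\Pr[X\text{ marks }b]\ge\frac t{4n}\ge\frac{w_b(r)}{4r}.$$

A coin of bias $\delta$ has entropy at most $\delta\log_2(e/\delta)$. Using $\delta\le 1/2$, we obtain

$$H(X)+\mathbf E|X|\le2n\delta\log_2\frac{2e}{\delta}\le7n\delta\log_2\frac1\delta=\frac{7n\delta\log_2n}{r-1}.$$

Lemma 5(i) now gives $\sum_bw_b(r)\le56\,n\delta\log_2n$. Finally, $w_b-w_b(r)\le1/(r+1)$ by (6), and the result follows from (7). ■

### B. Construction of Extremal Matroids

*Lemma 7:* Let $3\le q\le k$ be integers and let $0<\epsilon\le1/2$. Let $N$ be a multiple of $q$ with

$$N\ge\frac{3k}{\epsilon}\,(21k)^{1/(q-2-\epsilon)}.$$

Then some matroid of rank $k$ on $N+2k-1$ nodes has $\gamma(\mathcal M)\ge k/q$.

*Proof:* Let $V$ be the disjoint union of sets $B$, $U$, $Z$ of sizes $k$, $N$, $k-1$. Independently for each $b\in B$, order $U$ uniformly at random and cut it into blocks of size $q$. Call this partition $\mathcal P_b$, and call the sets $A+b$ with $A\in\mathcal P_b$ *edges*. For a family $J$ of edges, let $V(J)$ be their union, and let $U(J)=V(J)\cap U$.

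*Expansion.* We claim that, with positive probability,

$$|U(J)|>(1+\epsilon)|J|\qquad\text{whenever }1\le|J|\le2k/\epsilon.\tag{8}$$

Put $c=1+\epsilon$. Fix $1\le j\le 2k/\epsilon$ and let $w=\lfloor cj\rfloor$, so that $w\le cj\le3k/\epsilon\le N$. Any $j$ specified blocks all lie in a given $w$-subset of $U$ with probability at most $(w/N)^{qj}$. The probability that (8) fails at size $j$ is therefore at most

$$\binom{kN/q}{j}\binom Nw\Big(\frac wN\Big)^{qj}\le\left[\frac{ekN}{qj}\,e^{c}\Big(\frac{cj}N\Big)^{q-c}\right]^j=\left[\frac{ce^{1+c}}q\,k\Big(\frac{cj}N\Big)^{q-2-\epsilon}\right]^j\le3^{-j}.$$

The last step uses $ce^{1+c}/q<7$ and the bound on $N$. Since $\sum_{j\ge1}3^{-j}<1$, we may fix partitions satisfying (8).

*The matroid.* Define

$$\phi(X,J)=|X\cup V(J)|-|J|,\qquad\rho(X)=\min\Big\{k,\ \min_{|J|\le k/\epsilon}\phi(X,J)\Big\}.$$

The function $\rho$ is integer-valued and monotone. By (8) and the choice $J=\emptyset$, it satisfies $0\le\rho(X)\le|X|$. Moreover, $\rho(X)\le\phi(X,J)$ for all $|J|\le2k/\epsilon$, because (8) gives $\phi(X,J)>\epsilon|J|>k$ when $k/\epsilon<|J|\le2k/\epsilon$.

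We verify submodularity for sets $X,Y$. If $\rho(X)=k$ or $\rho(Y)=k$, it follows from monotonicity. Otherwise, let $J$ and $K$ attain the two minima. Since $|J\cup K|\le2k/\epsilon$,

$$\rho(X\cup Y)+\rho(X\cap Y)\le\phi(X\cup Y,J\cup K)+\phi(X\cap Y,J\cap K)\le\phi(X,J)+\phi(Y,K).$$

The second inequality holds because $(X\cap Y)\cup V(J\cap K)$ lies in both $X\cup V(J)$ and $Y\cup V(K)$. Thus $\rho$ is the rank function of a matroid.

*Bases and circuits.* By (8), $|U(J)|-|J|\ge1$ for each nonempty $J$ with $|J|\le k/\epsilon$. It follows that $B$ is a basis, and that $Z+x$ is a basis for every $x\in B\cup U$.

We next show that each such $J$ has $|V(J)|-|J|\ge q$. Let $s=|V(J)\cap B|$. If $s\ge q$, this follows from (8). If $s<q$, let $m\ge1$ be the largest number of edges of $J$ through one node of $B$. Then $|U(J)|\ge qm$ and $|J|\le sm$, so

$$|V(J)|-|J|\ge s+(q-s)m\ge q.$$

Consequently, every set of $q$ nodes is independent. An edge has $q+1$ nodes and rank at most $q$, as is seen by taking $J$ to be that edge alone. Every edge is therefore a circuit.

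Lemma 2, with the bases $Z+u$, now gives $\gamma(\mathcal M)\ge k(N/q)/N=k/q$. ■

### C. Tight Bounds

The preceding lemmas together yield the main result.

*Theorem 2:* The following hold, with $C$ an absolute constant.

(i) Uniformly over all $n\ge2k$,
$$\Gamma^*(n,k)=\Theta\Big(\frac{k\log(n/k)}{\log n}\Big).$$

(ii) Fix an integer $q\ge3$ and let $k\to\infty$. If $n\ge Ck^{\frac{q-1}{q-2}}\ln k$ and $n^{\frac{q-3}{q-2}}\log n=o(k)$, then
$$\Gamma^*(n,k)=(1+o(1))\,\frac kq .$$
In particular, if $n=\lfloor k^\alpha\rfloor$ for a fixed $\alpha>1$ with $1/(\alpha-1)\notin\mathbb Z$, this holds with $q=2+\lceil1/(\alpha-1)\rceil$.

(iii) If $n\ge2^k-1$, then $\Gamma^*(n,k)=k/2+O(1)$.

*Proof:* By Theorem 1 it suffices to estimate $\gamma$. Examples with too few nodes can be padded with loops.

For (i), the upper bound is Lemma 4. Additive constants are absorbed because $k\ln(n/k)/\ln n\ge k\ln 2/\ln(2k)\ge1$.

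For the lower bound, let $x=n/k$, and suppose first that $x\ge49$. Take $\epsilon=1/2$ and

$$q=3+\lceil2\ln n/\ln x\rceil\le6\ln n/\ln x .$$

If $q>k$, the bound $\gamma\ge k/q$ is trivial. Otherwise, since $(21k)^{1/(q-5/2)}\le\sqrt x$, Lemma 7 gives a matroid with $\gamma\ge k/q$ on at most $6k\sqrt x+3k\le n$ nodes.

If $2\le x<49$ and $k\ge49$, apply the previous case with rank $k'=\lfloor k/49\rfloor$ and $49k'$ nodes, and add $k-k'$ coloops. The result has at most $2k$ nodes and $\gamma=\Omega(k/\log k)$. If $k<49$, the bound $\gamma\ge1$ suffices.

For (ii), the upper bound is Lemma 6 with $r=q-1$. For the lower bound, apply Lemma 7 with $\epsilon=1/\ln(21k)$. Then $(21k)^{1/(q-2-\epsilon)}\le e^2(21k)^{1/(q-2)}$, so $O(k^{(q-1)/(q-2)}\ln k)$ nodes suffice.

Part (iii) is Proposition 2. ■

## VII. Trading Off Exchange Size and Optimality

One might hope to close the gap by controlling more regrets. Call a pair of sets $(X,Y)$ with $|X|=|Y|\le\ell$ an *$\ell$-exchange*. It is feasible at $S$ if $X\subseteq S$ and $(S\setminus X)\cup Y$ is a basis, and its regret is defined as in Section III-B. We allow $X$ and $Y$ to overlap, so this also covers exchanges conditioned on the presence of other nodes.

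*Theorem 3:* Let $1\le\ell<k$ and $\eta>0$. There are a linear matroid of rank $k$ and a trajectory with additive objectives such that no $\ell$-exchange has positive regret, while some fixed basis earns at least $(1-\eta)(k-\ell)/(2\ell)$ times as much as the trajectory.

*Proof:* Let $V=\mathbb F_Q^k$ for a large prime $Q$. Put $m=k-\ell$, $B_0=\{e_1,\dots,e_m\}$, and $K=\{m+1,\dots,k\}$. The trajectory has two phases.

The first phase uses polynomial secret sharing [18]. Let $P$ be a uniformly random polynomial of degree less than $\ell$ with coefficients in $V$. Set

$$s_i=P(i)+e_i\quad(1\le i\le m),\qquad s_i=P(i)\quad(i\in K).$$

Any $\ell$ of these vectors are uniform and statistically independent. By interpolation, $e_i$ lies in the span of $s_i$ and $\{s_j:j\in K\}$ for each $i\le m$. The vectors $s_i$ span the same space as $B_0\cup\{s_j:j\in K\}$. So, with probability tending to $1$ as $Q\to\infty$, they form a basis $S$ disjoint from $B_0$. Give each such outcome a piece whose length is its probability, with basis $S$ and objective $f(W)=|W\cap B_0|/k$.

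In the second phase, draw $s_1,\dots,s_k$ uniformly and independently. Give each outcome that forms a basis $S$ a piece of length $\tau$ times its probability, with objective $f(W)=|W\cap S|/k$. Here

$$\tau=\frac{2\ell}{k\kappa},\qquad\kappa=1-\frac2{Q-1}.$$

The trajectory earns nothing in the first phase and at most $\tau$ in the second. A basis containing $B_0$ earns at least $(1-o(1))m/k$. This gives the stated ratio for large $Q$.

It remains to bound the regret of an $\ell$-exchange $(X,Y)$. We may assume that $X$ and $Y$ are each linearly independent, since otherwise the exchange is never feasible. Let

$$j=|X|,\qquad d=|X\setminus Y|,\qquad J=\{i\le m:e_i\in Y\},\qquad\theta=\frac{k(k-1)\cdots(k-j+1)}{|V|^{j}}.$$

In the first phase, the exchange gains $|J|/k$ whenever it is feasible. The vectors $s_i$ with $i\in J\cup K$ span all $e_i$ with $i\in J$. Feasibility therefore requires at least $|J|$ of these $s_i$ to lie in $X\setminus Y$. For a fixed $x\in X\setminus Y$, consider the event that $X\subseteq S$ and $x$ occupies a position in $J\cup K$. By $\ell$-wise independence, its probability is at most $\theta|J\cup K|/k\le2\ell\theta/k$. Summing over $x$, the first phase contributes at most $2\ell d\theta/k^2$ to the regret.

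In the second phase, the exchange loses $d/k$ whenever it is feasible. Condition on the members of $X$ occupying $j$ specified positions. The other $k-j$ vectors fail to complete $X$ to a basis with probability less than $\sum_{i\ge1}Q^{-i}=1/(Q-1)$, and the same holds for $Y$. Different placements are disjoint events when $S$ is a basis. Hence the exchange is feasible for a total time of at least $\tau\theta\kappa$. The second phase contributes at most $-2\ell d\theta/k^2$, and the total regret is nonpositive. ■

## VIII. Conclusions and Future Work

We determined what time-averaged local optimality guarantees under a matroid constraint. Offline, single exchanges certify a factor $1-1/e$ on every matroid. Online, the guarantee depends on the matroid, through the exchange weights (1)–(2). The gap is bounded for partition and graphic matroids, while its worst case is $\Theta(k\log(n/k)/\log n)$, with a leading constant that jumps at $n=k^{(q-1)/(q-2)+o(1)}$ for each $q\ge3$. A bounded gap on all matroids requires exchanges that involve a constant fraction of the basis.

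Three questions remain open. We have not found the leading constant for $n=2^{ck}$ with $0<c<1$, where it lies between $1/3$ and $1/2$. The matroids of Lemma 7 are not claimed to be linear, and the worst gap of linear matroids on polynomially many nodes appears tied to open problems on locally decodable codes. Finally, we do not know whether Theorem 3 has the right order in $\ell$.
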